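\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Nearly Reciprocal Anti-Coordination Games\\ and Stable Digraph Colorings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Anti-coordination games on undirected graphs always have pure equilibria, called
stable colorings, while on directed graphs they may have none. We ask how much
asymmetry it takes to lose stability. Fix $k\ge2$ colors and a finite simple
graph $F$, and consider the directed multigraphs in which opposite arcs have
equal multiplicities, except along one copy of $F$, where they may differ by one.
We prove that the smallest additive error with which a pure equilibrium can be
guaranteed is exactly $\lfloor\rho(F)\rfloor$, where $\rho(F)$ is the largest
ratio of edges to vertices in a subgraph of $F$. Local search attains this error
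in time polynomial in the numbers of vertices and arcs. When the error is
positive, attaining less is NP-hard, even on inputs with an exact equilibrium.
For simple digraphs we show that a stable coloring is guaranteed exactly when $F$
is a forest, and that its existence is NP-complete to decide for every other $F$.
In particular, three one-way arcs suffice for hardness.
\end{abstract}

\section{Introduction}

Most conflicts are mutual. Two transmitters on one frequency usually disturb each
other, and two nearby shops that stock the same goods both lose customers. There
are exceptions: a strong transmitter may drown out a weak one that it cannot
hear. A large network of conflicts is therefore likely to be almost symmetric,
but not exactly so.

Kun, Powers and Reyzin~\cite{KPR13} model such a network as a game in which every
vertex picks one of $k$ colors and earns one unit for each out-neighbor of a
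different color. They call the pure equilibria \emph{stable colorings}, and they
treat two extremes. If every arc is reciprocated, a stable coloring exists and
selfish play finds one quickly. If the arcs are arbitrary, there may be no stable
coloring, and deciding whether there is one is NP-complete.

In this paper we study what lies between these extremes. Suppose that reciprocity
can fail only along the edges of a given graph $F$, and that the rest of the
network is symmetric but otherwise arbitrary. For which $F$ must a stable coloring
exist? For the other $F$, how close to stable can a coloring be made?

The directed triangle has no stable $2$-coloring, so three one-way arcs can be too
many. Yet any number of them is harmless if they form a forest. In general the
answer is governed by the density
\[
  \rho(F):=\max_{\emptyset\ne S\subseteq V(F)}\frac{e_F(S)}{|S|},
\]
where $e_F(S)$ counts the edges inside $S$. There is always a coloring in which no
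vertex can gain more than $\lfloor\rho(F)\rfloor$ by changing color. When parallel
arcs are allowed, this is best possible for every single simple graph $F$ and
every $k\ge2$.

\subsection{Previous work}

The undirected game is the MAX-$k$-CUT game, which has an exact
potential~\cite{Hoefer07,KPR13,MS96}. The hardness proof of~\cite{KPR13} for the
directed game uses a number of one-way arcs that grows with the input. For $k=2$,
Bang-Jensen et al.~\cite{BBHY17} prove hardness on strongly connected digraphs in
which all out-degrees are three. Carosi et al.~\cite{CFM17} and D'Ascenzo et
al.~\cite{DDFM24} give algorithms for multiplicatively approximate equilibria in
digraphs. Our error is additive, and it does not depend on the degrees.

Comparing a game with a nearby potential game is a known method, developed in
general by Candogan et al.~\cite{COP13}. Closest to our upper bound is the work of
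Xu et al.~\cite{XHK96} on asymmetric Hopfield networks, where convergence follows
if each unit's self-weight dominates half of the total asymmetry at that unit. In
our setting this reasoning bounds the error by half the maximum degree of $F$. We
use the same comparison, but divide each arc unequally between its ends, as in the
theory of degree-constrained orientations~\cite{Hakimi65}. Most of our work goes
into the matching lower bounds, of which we know no earlier version. Conditions on
the one-way arcs alone also appear in kernel theory, where Duchet~\cite{Duchet80}
shows that a digraph has a kernel if its one-way arcs contain no directed cycle.

Our constructions borrow several ideas. Lemma~\ref{lem:ring} is a discrete
relative of the ring networks of neuroscience, in which symmetric weights sustain
a bump of activity and an asymmetric perturbation makes it rotate~\cite{Zhang96}.
Theorem~\ref{thm:cycle} is built around a standard digraph with no kernel.
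Theorem~\ref{thm:simple} uses a variant of a construction of
Thomassen~\cite{Thomassen85}, together with Descartes' device of attaching a
gadget to every subset of a large set~\cite{Descartes54}.

\subsection{Results}

The following hold for every fixed $k\ge2$. The second and third are the main
results.

\begin{enumerate}
\item \emph{If the one-way arcs of a directed multigraph have density $\rho$, a
coloring with additive error at most $\lfloor\rho\rfloor$ can be found in
polynomial time.}\\
The error is zero if these arcs form a forest, and at most two if they form a
simple planar graph.

\item \emph{For every simple graph $F$, the worst-case error over directed
multigraphs whose one-way arcs form a subgraph of $F$ is exactly
$\lfloor\rho(F)\rfloor$.}\\
If this number is positive, achieving a smaller error is NP-hard even when a
stable coloring is promised to exist.

\item \emph{Simple digraphs whose one-way arcs form a subgraph of $F$ all have
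stable $k$-colorings if $F$ is a forest. For every other simple graph $F$, some do
not, and the decision problem is NP-complete.}\\
So the hardness theorem of~\cite{KPR13} for digraphs holds with only three one-way
arcs, and two are not enough.

\item \emph{As a function of $\rho$ alone, the bound $\lfloor\rho\rfloor$ is
optimal for simple digraphs too, and for $\rho\ge1$ it is NP-hard to beat.}
\end{enumerate}

\section{Preliminaries}

All graphs are finite and loopless. A \textbf{directed multigraph} $D=(V,w)$ has
$w(u,v)\ge0$ arcs from $u$ to $v$, and as an input it is given by listing every
arc. It is a \textbf{simple digraph} if $w\le1$. An \textbf{edge} of $D$ is a pair
of opposite arcs, and to \textbf{join} two vertices is to add an edge between
them.

Given a coloring $c:V\to\{1,\dots,k\}$, the \textbf{cost} of color $a$ to a vertex
$v$ is the number of arcs from $v$ to vertices of color $a$. The \textbf{payoff}
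of $v$ is its out-degree minus the cost of its own color, that is,
\[
  \mu_c(v):=\sum_{u\in V}w(v,u)\,\ind{c(u)\ne c(v)}.
\]
A \textbf{move} recolors one vertex, and its \textbf{gain} is the resulting
increase in that vertex's payoff. For an integer $t\ge0$, a vertex is
\textbf{$t$-stable} if none of its moves gains more than $t$, and a coloring is
$t$-stable if all vertices are. \textbf{Stable} means $0$-stable.\\

\noindent\textbf{One-way arcs}\ \
Pair opposite arcs into edges as far as possible, and call the remaining arcs
\textbf{one-way}. Forgetting their directions gives a multigraph $A(D)$ on $V$,
with $|w(u,v)-w(v,u)|$ edges between $u$ and $v$. For a simple graph $F$, we say
that $D$ is \textbf{reciprocal outside $F$} if $A(D)$, with its isolated vertices
deleted, is isomorphic to a subgraph of $F$. In that case
$\rho(A(D))\le\rho(F)$. Note that $\rho(F)<1$ if and only if $F$ is a forest.

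We write $\tau_k(F)$ for the least $t$ such that every directed multigraph that is
reciprocal outside $F$ has a $t$-stable $k$-coloring.

\section{Nearly stable colorings}

We begin with the upper bound. A one-way arc is worth $1$ to its tail and $0$ to
its head, so a potential function that gives it a single weight must misrepresent
it to one of them. We are free to choose how this error is shared.

\begin{proposition}\label{prop:upper}
Let $k\ge2$, let $D$ be a directed multigraph with $n$ vertices and $N$ arcs, and
let $\rho=\rho(A(D))$. Every sequence of moves that each gain more than
$\lfloor\rho\rfloor$ has length at most $nN$. Hence $D$ has a
$\lfloor\rho\rfloor$-stable $k$-coloring, and one can be found in polynomial time.
\end{proposition}

\begin{proof}
A set of one-way arcs whose ends form the set $S$ has at most $\rho|S|$ members.
By the max-flow min-cut theorem, we can therefore split each one-way arc $e=(u,v)$
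into nonnegative shares with $x(e,u)+x(e,v)=1$, so that the shares at each vertex
sum to at most $\rho$. Let $E$ be the multiset of edges obtained by pairing
opposite arcs, and put
\[
  \Phi(c):=\sum_{\{u,v\}\in E}\ind{c(u)\ne c(v)}
  +\sum_{e=(u,v)\text{ one-way}}x(e,v)\,\ind{c(u)\ne c(v)}.
\]
Consider a move by $v$. An edge at $v$ has weight $1$ both in $\Phi$ and in the
payoff of $v$. A one-way arc $e$ leaving $v$ has weights $1-x(e,v)$ and $1$,
respectively, and one entering $v$ has weights $x(e,v)$ and $0$. So the change in
$\Phi$ differs from the gain of the move by at most $\sum_e x(e,v)\le\rho$.

Gains are integers, and $\rho$ is a fraction with denominator at most $n$. A move
that gains more than $\lfloor\rho\rfloor$ thus raises $\Phi$ by at least
$\lfloor\rho\rfloor+1-\rho\ge1/n$. Since $0\le\Phi\le N$, the first claim follows.
For the algorithm, make a move of largest gain $nN$ times, stopping if no gain is
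positive. One of the colorings visited is $\lfloor\rho\rfloor$-stable, so we
output the one whose largest gain is least. \hfill$\square$
\end{proof}

\section{The exact bound for directed multigraphs}

In this section we show that Proposition~\ref{prop:upper} cannot be improved for
any simple graph $F$.

\begin{theorem}\label{thm:exact}
For every $k\ge2$ and every simple graph $F$,
\[
  \tau_k(F)=\lfloor\rho(F)\rfloor .
\]
Moreover, if $r=\lfloor\rho(F)\rfloor\ge1$, then among directed multigraphs
reciprocal outside $F$ it is NP-hard to distinguish those with a stable
$k$-coloring from those with no $(r-1)$-stable $k$-coloring.
\end{theorem}

The proof uses two gadgets. The \emph{ring} contains all of the one-way arcs and
has no $(r-1)$-stable $2$-coloring. The \emph{switch} is undirected. It confines
the ring to two colors, and it can stabilize the ring exactly when a given
instance of Vertex Cover has a solution.

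\subsection{The ring gadget}

We place a dense part of $F$ around a circle. Heavy symmetric weights force each
color to occupy half of the circle, but leave the dividing line free to turn. The
one-way arcs then keep it turning.

\begin{lemma}\label{lem:ring}
Let $F$ be a simple graph with $r=\lfloor\rho(F)\rfloor\ge1$. There is a directed
multigraph, reciprocal outside $F$, in which every $2$-coloring admits a move that
gains at least $r$.
\end{lemma}

\begin{proof}
Let $S$ be a minimal nonempty vertex set with $e_F(S)\ge r|S|$. By minimality, for
each $T\subseteq S$ the number of edges of $F[S]$ meeting $T$ is
$e_F(S)-e_F(S\setminus T)\ge r|T|$. By Hall's theorem, we can let each vertex of
$S$ \emph{own} $r$ of its incident edges in $F[S]$, with no edge owned twice.

Since $F$ is simple, $|S|\ge2r+1$. If $F[S]$ is complete, minimality gives
$|S|=2r+1$. So if $|S|$ is even, it contains two nonadjacent vertices, which we
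fix and call the \emph{pair}. Partition $S$ into singletons and, when $|S|$ is
even, the pair. The number of classes is an odd number $q=2m+1\ge3$. Index the
classes by $\mathbb Z_q$, and let the \emph{position} $p(v)$ be the index of the
class of $v$. Give each singleton the mass $\lambda(v)=3$, and give the members of
the pair masses $1$ and $2$. We say that positions $j+1,\dots,j+m$ are
\emph{ahead} of $j$, and that $j-1,\dots,j-m$ are \emph{behind} it.

Let $J(x)=1-\cos(2\pi x/q)$. For a large integer $W$, define
\[
  w_0(u,v):=\lambda(u)\lambda(v)\,\bigl\lceil W\,J(p(u)-p(v))\bigr\rceil .
\]
This is symmetric, zero when $p(u)=p(v)$, and positive otherwise. The ends of an
edge of $F[S]$ have different positions, so we may define nonnegative
multiplicities on $S$ by
\[
  w(u,v):=\begin{cases}
  w_0(u,v)+1&\text{if $u$ owns $\{u,v\}$ and $p(v)$ is behind $p(u)$,}\\
  w_0(u,v)-1&\text{if $u$ owns $\{u,v\}$ and $p(v)$ is ahead of $p(u)$,}\\
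  w_0(u,v)&\text{otherwise.}
  \end{cases}
\]
There is one one-way arc for each owned edge, so $(S,w)$ is reciprocal outside
$F$.

Write a $2$-coloring as $\sigma:S\to\{\pm1\}$. By switching colors, $u$ gains
$\sigma(u)\sum_v w(u,v)\sigma(v)$. Call $\sigma$ \emph{halved at $j$ with sign
$s$} if all vertices ahead of $j$ have color $s$ and all vertices behind $j$ have
color $-s$. We consider two cases.

\medskip\noindent\emph{1) The coloring is halved at some $j$, with sign $s$.}
Let $u$ have position $j$. For $1\le d\le m$, positions $j+d$ and $j-d$ have equal
total mass and opposite colors, so $\sum_v w_0(u,v)\sigma(v)=0$. Each edge owned
by $u$ contributes a further $-s$ to $\sum_v w(u,v)\sigma(v)$. Hence $u$ gains $r$
by switching if its color is $-s$.

If instead all vertices at $j$ have color $s$, then positions $j,\dots,j+m$ have
color $s$ and the others have color $-s$. So $\sigma$ is also halved at $j+m$,
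with sign $-s$. The vertices at $j+m$ have color $s$, and by the same computation
each of them gains $r$.

\medskip\noindent\emph{2) The coloring is not halved at any position.}
For $x$ on the circle $\mathbb R/q\mathbb Z$, put
\[
  h(x):=\sum_{v\in S}\lambda(v)\sigma(v)J(x-p(v)).
\]
We claim that $\sigma(u)h(p(u))>0$ for some $u$. Suppose not.

The function $h$ is the constant $\sum_v\lambda(v)\sigma(v)$ plus a sinusoid of
period $q$. This constant is nonzero: it is three times an odd number if every
position is monochromatic, and it is not divisible by three otherwise. So $h$ has
at most two zeros, and each of the sets $\{h<0\}$ and $\{h>0\}$ is connected or
empty. By assumption, the vertices in the first set have color $+1$ and those in
the second have color $-1$.

If the pair has two different colors, let $j$ be its position. Then $h(j)=0$, and
the color changes at most once along $j-1,j-2,\dots,j-2m$. Otherwise each color
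occupies a cyclic interval of positions, and we let $j$ be the last position of
the longer interval (any position, if only one color is used). In both situations
there are $0\le a\le2m$ and a sign $\varepsilon$ such that $j-1,\dots,j-a$ have
color $\varepsilon$ and $j-a-1,\dots,j-2m$ have color $-\varepsilon$. Thus
\[
  \varepsilon h(j)=3\Bigl(\sum_{d=1}^{a}J(d)-\sum_{d=a+1}^{2m}J(d)\Bigr).
\]
As $J(d)=J(q-d)>0$ for $1\le d\le2m$, this quantity has the sign of $a-m$. In the
first situation, $h(j)=0$ gives $a=m$. In the second, we may take $\varepsilon$ to
be the color at $j$, with $a\ge m$, and then $\varepsilon h(j)\le0$ gives $a=m$.
So $\sigma$ is halved at $j$. This contradiction proves the claim.

There are finitely many colorings, and $h$ does not depend on $W$. Hence there is
a $\delta>0$, independent of $W$, such that every coloring in this case has a
vertex $u$ with $\sigma(u)h(p(u))\ge\delta$. The gain of $u$ differs from
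$W\lambda(u)\sigma(u)h(p(u))$ by at most $9|S|+r$. It is therefore at least $r$
once $W\ge(9|S|+2r)/\delta$. \hfill$\square$
\end{proof}

\subsection{The switch gadget}

In~\cite{KPR13}, unwanted colors are excluded by sending one-way arcs to cliques,
which are unaffected by the vertices that point at them. We have no one-way arcs
to spare. We need undirected gadgets that behave correctly in \emph{every} stable
coloring, although each feels the vertices it controls. We obtain them from a
divisibility argument.

A \emph{block} with parameter $t\ge1$ is an independent set $R$ of $s$ vertices,
where $s$ is the least integer above $2kt$ with $s\equiv1\pmod{k!}$. It comes with
a private clique $Q$ of $(k-1)s$ vertices, which is joined to all of $R$ and to
nothing else. The block meets the rest of the graph in two ways. First, a possibly
empty set, its \emph{anchor}, is joined to all of $R$. Second, at most $t$
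vertices of $R$, its \emph{ports}, have at most $t$ further neighbors each. We say
that the anchor \emph{allows} a nonempty set $L$ of colors if it has no vertex
with a color in $L$ and more than $s+t$ vertices of each other color.

\begin{lemma}\label{lem:block}
Suppose that the anchor of $R$ allows $L$. If all vertices of $R\cup Q$ are
stable, then $R$ is monochromatic with a color in $L$. Conversely, if $R$ has
color $a\in L$ and $Q$ has $s$ vertices of each other color, then all vertices of
$R\cup Q$ are stable, whatever the colors of the further neighbors of the ports.
\end{lemma}

\begin{proof}
Suppose that all vertices of $R\cup Q$ are stable. Then each color occurs exactly
$s$ times among these $ks$ vertices. Otherwise some color would occur at least
$s+1$ times, and hence in $Q$, while another would occur at most $s-1$ times. A
vertex of $Q$ would then gain by moving from the first color to the second.

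Let $n_a$ be the number of vertices of color $a$ in $R$, so that $Q$ has $s-n_a$
of them. To a vertex of $R$, a color in $L$ costs at most $s+t$ and any other
color costs more. So $R$ uses only colors in $L$. Let $M\subseteq L$ be the set of
colors that maximize $n_a$. A color $a\in L$ costs a non-port exactly $s-n_a$, so
the non-ports use only colors in $M$.

It follows that $n_a\le t$ for $a\notin M$. Such a color costs a port at least
$s-t$, while a color in $M$ costs it at most $s-s/k+t<s-t$. So the ports also use
only colors in $M$, and $|M|$ divides $s$. Since $|M|\le k$ and
$s\equiv1\pmod{k!}$, we have $|M|=1$.

For the converse, a vertex of $Q$ pays $s-1$ for its color and would pay $s$ for
any other. A vertex of $R$ pays at most $t$ and would pay at least $s$.
\hfill$\square$
\end{proof}

\begin{lemma}\label{lem:switch}
Fix $k\ge2$ and $B\ge1$. Given a graph $G$ and an integer
$0\le\kappa\le|V(G)|$, one can construct in polynomial time a simple undirected
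graph $\Gamma$ with disjoint vertex sets $I_1,\dots,I_k,Z$, each of size $B$, such
that the following holds. Let at most $B$ new vertices be joined, by single edges,
to any vertices of these sets.
\begin{enumerate}
\item[(a)] If $G$ has no vertex cover of size at most $\kappa$, then in every
$k$-coloring in which all vertices of $\Gamma$ are stable, the colors can be
renamed so that each $I_a$ has color $a$ and $Z$ has color $2$.
\item[(b)] If $G$ has such a cover, then $\Gamma$ has a $k$-coloring in which each
$I_a$ has color $a$, the set $Z$ has color $1$, and all vertices of $\Gamma$ are
stable however the new vertices are colored.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $b=B+1$. The graph $\Gamma$ consists of blocks $P_1,\dots,P_k$, a block $X_u$
for each $u\in V(G)$, the cliques of these blocks, a set $Y_e$ of $b$ vertices for
each $e\in E(G)$, and the set $Z$. Order the vertices of every block. Whenever we
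use $j$ vertices of a block, we mean its first $j$. Let $I_a$ consist of $B$
vertices of $P_a$, and let $X'_u$ consist of $b$ vertices of $X_u$.

A \emph{$\theta$-gate} with inputs $U_1,\dots,U_g$, which are disjoint sets of
size $b$, is a vertex joined to all of the inputs, to $bg$ vertices of $P_1$, to
$b(2\theta+1)$ vertices of $P_2$, and to $2bg+b$ vertices of each of
$P_3,\dots,P_k$. For $e=\{u,v\}$, make every vertex of $Y_e$ a $0$-gate with
inputs $X'_u$ and $X'_v$. Make every vertex of $Z$ a $\kappa$-gate whose inputs
are all of the sets $X'_u$ and $Y_e$. Each gate has at most $B$ other neighbors:
the vertices of $Z$ in the first case, and new vertices in the second.

A block with size $s$ and parameter $t$ is anchored to $s+t+1$ vertices of each of
$P_1,\dots,P_{a-1}$ if it is $P_a$, and of each of $P_3,\dots,P_k$ if it is some
$X_u$. We choose the parameters first for the $X_u$, and then for
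$P_k,P_{k-1},\dots,P_1$ in turn. Apart from its clique and its anchor, a block is
adjacent only to gates, new vertices, and blocks that come earlier in this order.
So when we reach it, we know a bound on the number of these neighbors, and a bound
on the length of the initial segment that they use. Let $t$ be the larger of the
two. As $k$ is fixed, all sizes are polynomial.

Suppose that each $P_a$ has color $a$, and that $j$ inputs of a $\theta$-gate have
color $1$ while the other $g-j$ have color $2$. Ignoring the gate's other
neighbors, color $1$ costs it $b(g+j)\le2bg$, color $2$ costs it
$b(g-j+2\theta+1)$, and each other color costs it $2bg+b$. The first two costs
differ by $b(2j-2\theta-1)$. The gate has fewer than $b$ other neighbors, so
whatever their colors, its unique cheapest color is $1$ if $j\le\theta$ and $2$ if
$j>\theta$.

Now suppose that all vertices of $\Gamma$ are stable. Applying
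Lemma~\ref{lem:block} to $P_1,\dots,P_k$ in order shows that they are
monochromatic with distinct colors, which we rename $1,\dots,k$. By the same
lemma, each $X_u$ has color $1$ or $2$. Let $C$ be the set of $u$ for which $X_u$
has color $1$. Then $Y_e$ has color $1$ if $e$ misses $C$, and color $2$
otherwise. So $Z$ has color $2$, unless $|C|$ plus the number of edges missing $C$
is at most $\kappa$. In the latter case, adding one end of each such edge to $C$
gives a vertex cover of size at most $\kappa$. This proves (a).

For (b), give $P_a$ color $a$. Give $X_u$ color $1$ if $u$ is in the cover and
color $2$ if not. Give every $Y_e$ color $2$ and $Z$ color $1$, and color the
cliques as in Lemma~\ref{lem:block}. That lemma and the analysis of gates show
that all vertices of $\Gamma$ are stable. \hfill$\square$
\end{proof}

\subsection{Combining the gadgets}

\begin{proof}[of Theorem~\ref{thm:exact}]
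Proposition~\ref{prop:upper} gives $\tau_k(F)\le r=\lfloor\rho(F)\rfloor$, so we
may assume that $r\ge1$. We reduce from Vertex Cover~\cite{GJ79}. Let $(S,w)$ be
the ring from Lemma~\ref{lem:ring}, which depends only on $F$. Choose an integer
$\beta$ larger than $|S|$ and than every out-degree in the ring.

Given an instance $(G,\kappa)$, build the switch $\Gamma$ with $B=2\beta$. Join
each vertex of the ring to $\beta$ vertices of $I_1$, to $\beta$ vertices of $Z$,
and to all of $I_3,\dots,I_k$. Then replace every edge that has an end in $\Gamma$
by $r$ parallel edges. The result $D$ is reciprocal outside $F$. The last step
multiplies all gains in $\Gamma$ by $r$. So a vertex of $\Gamma$ is $(r-1)$-stable
in $D$ exactly when it is stable, and Lemma~\ref{lem:switch} still applies.

If $G$ has a cover of size at most $\kappa$, color $\Gamma$ as in (b) and give the
whole ring color $2$. A ring vertex pays less than $\beta$ and would pay $2r\beta$
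for any other color. So this coloring is stable.

If $G$ has no such cover, suppose that $D$ has an $(r-1)$-stable coloring, and
name the colors as in (a). For a ring vertex, the switch contributes $r\beta$ to
the costs of colors $1$ and $2$, and $2r\beta$ to the cost of every other color. A
ring vertex with one of these other colors would gain at least
$r\beta-(\beta-1)\ge r$ by moving to color $1$. So the ring uses only colors $1$
and $2$, and the switch has no effect on the gain of a move between them.
Lemma~\ref{lem:ring} now gives a move that gains at least $r$, a contradiction.

This proves the hardness claim. Applying the reduction to any instance with no
solution also shows that $\tau_k(F)\ge r$. \hfill$\square$
\end{proof}

\section{Stable colorings in simple digraphs}

The ring relies on parallel arcs. We now return to simple digraphs, the setting
of~\cite{KPR13}. For exact stability, the dividing line stays where it was.

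\begin{theorem}\label{thm:cycle}
Fix $k\ge2$ and a simple graph $F$. If $F$ is a forest, then every simple digraph
reciprocal outside $F$ has a stable $k$-coloring. Otherwise some such digraph has
none, and deciding whether a given one has a stable $k$-coloring is NP-complete.
\end{theorem}

\begin{proof}
The first claim follows from Proposition~\ref{prop:upper}, and stability can be
checked in polynomial time. Suppose that $F$ has a cycle of length $\ell\ge3$.
Take vertices $v_i$, for $i\in\mathbb Z_\ell$, with an arc from $v_i$ to each of
the others except $v_{i-1}$. We call this digraph the \emph{core}. Its out-degrees
are $\ell-2$, and its one-way arcs are the arcs $(v_i,v_{i+1})$.

Given $(G,\kappa)$, build the switch with $B=2\ell$. Join each $v_i$ to $2\ell-3$
vertices of $I_1$, to $\ell$ vertices of $Z$, and to all of $I_3,\dots,I_k$. The
result is simple and reciprocal outside $F$.

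If $G$ has a cover of size at most $\kappa$, color the switch as in
Lemma~\ref{lem:switch}(b) and give the core color $2$. Each $v_i$ pays $\ell-2$
and would pay at least $2\ell$ for another color, so the coloring is stable.

Otherwise, suppose that there is a stable coloring, and name the colors as in
Lemma~\ref{lem:switch}(a). Color $2$ costs $v_i$ at most $2\ell-2$, and colors
$3,\dots,k$ cost at least $2\ell$. So the core uses only colors $1$ and $2$. If
$v_i$ has $j$ out-neighbors of color $1$ in the core, these two colors cost it
$2\ell-3+j$ and $2\ell-2-j$. Hence $v_i$ has color $1$ if and only if $j=0$.

It follows that some $v_i$ has color $1$. It is the only such core vertex, because
any two core vertices have an arc between them. But then $v_{i+1}$ has no
out-neighbor of color $1$ in the core, so it has color $1$ too. This contradiction
completes the reduction. \hfill$\square$
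\end{proof}

Parallel arcs are also unnecessary for larger errors, provided that we fix only
the density of the one-way arcs and not the graph that they form.

\begin{theorem}\label{thm:simple}
Fix integers $k\ge2$ and $r\ge1$. Some simple digraph $D$ with $\rho(A(D))\le r$
has no $(r-1)$-stable $k$-coloring. Among simple digraphs with $\rho(A(D))\le r$,
it is NP-hard to distinguish these from the ones with a stable $k$-coloring.
\end{theorem}

In place of the ring we use the following variant of Thomassen's
construction~\cite{Thomassen85}. We include its short proof.

\begin{lemma}\label{lem:thomassen}
For every $r\ge0$ there is a simple digraph $D_r$, with all out-degrees equal to
$r$, in which every $2$-coloring gives some vertex the same color as all of its
out-neighbors.
\end{lemma}

\begin{proof}
Let $D_0$ be one vertex. To obtain $D_{r+1}$, add for each vertex $y$ of $D_r$ a
vertex $z_y$ and a set $U_y$ of $r+1$ vertices. Add arcs from $y$ to $z_y$, from
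$z_y$ to all of $U_y$, and from each vertex of $U_y$ to $y$ and to the
out-neighbors of $y$ in $D_r$. Given a $2$-coloring, choose $y$ that shares its
color, say red, with its out-neighbors in $D_r$. A red vertex in $U_y$ has the
required property. If there is none, then $z_y$ has the property when it is blue,
and $y$ has it when $z_y$ is red. \hfill$\square$
\end{proof}

\begin{proof}[of Theorem~\ref{thm:simple}]
We reduce from the problem of $k$-coloring a $3$-uniform hypergraph $H$ with no
monochromatic hyperedge. It is NP-complete for $k=2$~\cite{Lovasz73} and for each
$k\ge3$~\cite{PR84}. The construction uses constants $b_1\ge\dots\ge b_k=r$, which
we fix below.

For each vertex $u$ of $H$, take a set $W_u$ of $kb_1$ vertices. A \emph{chain} of
length $1$ is a set $T_0$ made of three \emph{parts}, which are subsets of size
$b_1$ of $W_u$, $W_v$ and $W_x$ for some hyperedge $\{u,v,x\}$. For $i=1,\dots,k$
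and every chain $(T_0,\dots,T_{i-1})$ of length $i$, add a new \emph{piece} of
level $i$, as follows.
\begin{itemize}
\item If $i<k$, the piece is an independent set of $6kb_{i+1}$ vertices. Each of
its subsets $T_i$ of size $6b_{i+1}$ extends the chain to one of length $i+1$.
\item If $i=k$, the piece is a copy of $D_r$.
\end{itemize}
Join every vertex of the piece to $b_i$ vertices in each part of $T_0$, to $3b_i$
vertices of $T_1$ if $i\ge2$, and to $6b_i$ vertices of each $T_j$ with
$2\le j<i$. Finally, if a vertex of some $W_u$ now has degree $d$, join it to all
vertices of $d$ new disjoint copies of $K_{k-1}$.

For $i<k$, let $d_i$ be the number of vertices in the pieces whose chains pass
through a given piece of level $i$. It depends only on $k$, $r$ and
$b_{i+1},\dots,b_k$, so we may set $b_i=b_{i+1}+d_i$ for $i=k-1,\dots,1$. The
resulting digraph $D$ is simple and has polynomial size. Each vertex is the tail
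of at most $r$ one-way arcs, so $\rho(A(D))\le r$.

Suppose that $H$ is not $k$-colorable and that $D$ has an $(r-1)$-stable coloring.
Each $W_u$ has a monochromatic subset of size $b_1$. Giving $u$ the color of this
subset makes some hyperedge monochromatic, so some $T_0$ is monochromatic. Assume
inductively that $(T_0,\dots,T_{i-1})$ is a chain of monochromatic sets with
distinct colors, where $i<k$. To a vertex of its piece, each of these colors costs
at least $3b_i\ge d_i+r$, and an unused color costs at most $d_i$. So the piece
avoids the colors of the chain, and it contains a monochromatic $T_i$ of a new
color.

We thus reach a chain of length $k$ that uses all $k$ colors. For a vertex in its
copy of $D_r$, the chain contributes $3r$ to the costs of the colors of $T_0$ and
$T_1$, and $6r$ to the cost of every other color. A vertex with one of these other
colors could gain at least $2r$, so the copy uses only the first two. By
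Lemma~\ref{lem:thomassen}, one of its vertices can gain $r$, a contradiction.

Conversely, take a $k$-coloring of $H$ with no monochromatic hyperedge, and give
$W_u$ the color of $u$. Give each attached $K_{k-1}$ the other $k-1$ colors. This
makes the vertices of these cliques and of the sets $W_u$ stable. For each $T_0$,
let $f(a)\le2$ be the number of its parts of color $a$, and list the colors as
$a_1,\dots,a_k$ with $f(a_1)\le\dots\le f(a_k)$. Give color $a_i$ to every piece
of level $i$ whose chain begins with $T_0$.

A vertex of level $i<k$ pays $b_if(a_i)\le2b_i$. It would pay at least $3b_i$ for
$a_j$ with $j<i$, and at least $b_if(a_j)\ge b_if(a_i)$ for $a_j$ with $j>i$. A
vertex of level $k$ pays at most $2r+r$, and it would pay at least $3r$ for any
other color. So the coloring is stable. Both claims of the theorem follow.
\hfill$\square$
\end{proof}

\section{Discussion and open problems}

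In directed multigraphs, the worst error that a simple graph $F$ of unreciprocated
conflicts can force is $\lfloor\rho(F)\rfloor$, whatever the number of colors. In
simple digraphs we determined when the error is zero, and its largest value at
each density. Its value for an individual $F$ remains open there. If $F$ contains
a cycle, our results place it between $1$ and $\lfloor\rho(F)\rfloor$.

One can also prescribe the directions of the one-way arcs, and this can change the
answer. For example, a simple digraph whose one-way arcs are $(x,y)$, $(y,z)$ and
$(x,z)$ always has a stable $k$-coloring. To see this, take all shares equal to
$1/2$ in the proof of Proposition~\ref{prop:upper}, so that no improving move
lowers $\Phi$. An infinite sequence of improving moves would eventually keep
$\Phi$ constant. From then on only $x$, $y$ and $z$ move. Each move gains exactly
$1$, turns the mover's outgoing one-way arcs from monochromatic to bichromatic,
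and does the reverse to its incoming ones. So at each of its moves, $x$ loses one
unit on its edges, whose other ends no longer move. Hence $x$ eventually stops.
After that, $y$ and $z$ can move only to the color of $x$, and so they stop too.

Thus a transitive triangle is harmless, while every directed cycle of length at
least three leads to NP-completeness. It would be interesting to classify all
oriented graphs in this way, and to know whether the classification depends
on~$k$.

\end{document}
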